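# A Dual-Price Proof of Asymptotic Optimality for a Vehicle-Routing Heuristic with Deliveries and Back Hauls

Claude

*Autonomous unpublished manuscript*

Identical capacitated vehicles based at one warehouse serve delivery and back-haul customers in the plane, and a customer's requirement may be split among vehicles. Anily's heuristic partitions each type of customer into regions and pairs the regions by solving an assignment problem. We give a short proof of her main result, that the heuristic is almost surely asymptotically optimal for bounded i.i.d. radial distances of positive mean and independent i.i.d. requirements of finite mean. The dual variables of the assignment problem act as prices under which no route earns more than its length, so only the diameters of the regions remain to be estimated. For $N$ customers the relative error is always $O(N^{-1/3})$ in this model. It is $O(N^{-1/2})$ if the customers' types are independent of their radial distances and requirements, or are sampled i.i.d. jointly with them, or if the partition uses sectors of equal angle. We also show that the published worst-case bound is false as printed, and we prove a corrected one.

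## 1. INTRODUCTION

A vehicle that has unloaded its deliveries can use the freed space to carry goods back to the warehouse. The vehicle-routing problem with delivery and back-haul options (VRPDB) asks how to do this at minimum total distance. Deliveries originate at the warehouse, back hauls end there, and the two types of customer may be visited in any order that respects the capacity. The problem contains the capacitated vehicle-routing problem and is therefore NP-hard.

For customers of one type, Haimovich and Rinnooy Kan [8] proved that regional partitioning is asymptotically optimal. With two types, the travel from deliveries to back hauls can be of the same order as the radial travel. Anily [1] controls both with her circular regional partitioning with delivery and back haul (CRPDB) heuristic. Her main result is its asymptotic optimality [1, Theorem 6], which comes with a convergence rate and a worst-case bound [1, Theorem 5].

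The proof in [1] is the only one we know. It builds an assignment of individual customers from an optimal solution and carries it through four cost matrices to an assignment of regions. It then bounds the local tours using Karp's partitioning inequality [10], an area bound for tours, and a perimeter estimate from [8].

In this article the chain of matrices is replaced by one pricing argument, applied directly to the assignment problem that the heuristic solves. The argument shows that the heuristic exceeds the optimum by at most the capacity times the sum of the regions' diameters, plus four times the largest radial distance. That sum is estimated directly, without areas or perimeters. The only outside results used are duality for the assignment problem and the strong law of large numbers.

We obtain Theorem 6 of [1] under its original hypotheses and for the original heuristic. Two accompanying claims of [1] need correction, as the examples in Section 6 show.

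- The worst-case bound fails for the sector rule stated in [1], whatever its numerical constants. We prove it with an additional factor, which equals 1 for sectors of equal angle, and with a larger constant.
- The rate $N^{-1/2}$ can fail for that rule if the customers' types are chosen after their radial distances are seen. We prove it under either of the two sampling assumptions in the abstract, and without them for sectors of equal angle.

Section 2 gives notation and related work, and Section 3 states the heuristic. Sections 4 and 5 contain the lower and upper bounds. Section 6 combines them and presents the examples.

## 2. NOTATION, PRELIMINARIES, AND RELATED LITERATURE

As in [1], a customer with integer requirement $m$ is treated as $m$ coincident *points* of unit requirement. We write:

- $q$ = the vehicle capacity, a positive integer;
- $D$, $B$ = the sets of delivery and back-haul points, and $n=|D|+|B|\ge 1$;
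- $r_i$ = the distance of point $i$ from the warehouse, with mean $\bar r$ and maximum $r_{\max}\le R$;
- $\rho(X)=\min_{i\in X}r_i$, and $\operatorname{diam}X$ = the diameter of a set $X$;
- $d(X,Y)$ = the least Euclidean distance between a point of $X$ and a point of $Y$;
- $V^{\rm opt}$, $V^H$ = the optimal cost and the cost of the heuristic;
- $e=(V^H-V^{\rm opt})/V^{\rm opt}$, the relative error.

A route leaves the warehouse with all its deliveries and returns with all its back hauls. Hence *a route serves at most $q$ points of each type*. Each of these at most $2q$ points has $r_i$ at most half the route's length. Summing over the routes gives the radial bound of [1, 8]:

$$V^{\rm opt}\ge n\bar r/q. \tag{1}$$

We use duality for the assignment problem in the following form [11]. If $W$ is the minimum cost of an assignment in a square matrix $(c_{XY})$, then there are real numbers $u_X,v_Y$ such that

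$$u_X+v_Y\le c_{XY}\quad\text{for all }X,Y,\qquad \sum_X u_X+\sum_Y v_Y=W. \tag{2}$$

The heuristic, the idea of adding a matching cost to the radial cost, and the route estimate in Theorem 2 are due to Anily [1]. Mosheiov [12] studies tour partitioning for the same problem. Matchings between groups of points also appear in algorithms for the related single-vehicle pickup and delivery problem [2, 5, 6, 9]. The analysis in [9], for example, decomposes a regular bipartite multigraph into matchings, which is a primal counterpart of our argument.

Bounding a routing cost by customer prices is standard: such prices are dual solutions of the set-partitioning formulation of [4]. Our contribution is to observe that the heuristic's own assignment problem supplies them. The strip construction in Lemma 1 is classical; see Few [7].

## 3. THE HEURISTIC: CIRCULAR REGIONAL PARTITIONING WITH DELIVERY AND BACK HAUL (CRPDB)

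We restate the procedure of [1], whose partition is adapted from [3, 8]. Our bounds hold however the choices left open below are made.

**The Partitioning Procedure on a Set $S$ of $s$ Points**

*Step 1:* Divide the disc around the warehouse into at most
$$t=\Big\lceil\Big(\pi\sum_{i\in S}r_i\big/(3qr_{\max})\Big)^{1/2}\Big\rceil$$
sectors. Under the *equal-count rule*, which is the rule of [1], each sector holds at most $\lceil s/t\rceil$ points. We also treat the *equal-angle rule* of [8], under which each sector has angle $2\pi/t$.

*Step 2:* In each sector, take the points in decreasing order of radial distance and form regions of $q$ consecutive points for as long as possible.

*Step 3:* Regroup the leftover points into at most $t$ regions, all but at most one of which have exactly $q$ points.

If every point of $S$ lies at the warehouse, group the points $q$ at a time in any way.

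**The $\alpha$CRPDB Heuristic**

*Step 1:* Partition $D$ and $B$ separately. If some region has fewer than $q$ points, set aside at most one region of each type, including every such short region. The regions set aside form one pair.

*Step 2:* In each region, find a traveling-salesman tour within a factor $1+\alpha$ of optimal, where $\alpha\ge0$.

*Step 3:* Add dummy regions, each of $q$ points at the warehouse, until the remaining delivery regions $X$ and back-haul regions $Y$ are equally many. Pair them so as to minimize $\sum d(X,Y)$. A lone region that was set aside is paired with a dummy of its own.

*Step 4:* Serve each pair $(X,Y)$ with one vehicle. It enters $X$ at a point of least radial distance and follows the tour of $X$ to its last point. It then moves to a point of $Y$ closest to $X$, follows the tour of $Y$ to its last point, and returns. A dummy region is skipped, and its partner is entered at a point of least radial distance.

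REMARK 1: For large requirements, [1] first splits off regions of $q$ coincident points and partitions only each customer's remainder modulo $q$. We allow either version. The regions split off have diameter zero, and $S$ always denotes a set to which the partitioning procedure is actually applied.

## 4. LOWER BOUND

For a delivery region $X$ and a back-haul region $Y$, put

$$c_{XY}=\rho(X)+d(X,Y)+\rho(Y).$$

Let $W$ be the sum of $c_{XY}$ over the pairs chosen by the assignment in Step 3, excluding the pair set aside. The $\rho$ terms have the same total in every assignment, so $W$ is the minimum assignment cost for $(c_{XY})$.

**THEOREM 1:** $V^{\rm opt}\ge W$.

PROOF: We may assume that the assignment problem is nonempty. Take $u,v$ as in (2). Adding a constant to every $u_X$ and subtracting it from every $v_Y$ preserves (2). So we may assume that $u_X\le2\rho(X)$ for all $X$, with equality for some $X_0$. Since $d(X_0,Y)\le\rho(X_0)+\rho(Y)$, we get $v_Y\le c_{X_0Y}-2\rho(X_0)\le 2\rho(Y)$. Thus, for all $X$ and $Y$,

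$$u_X\le2\rho(X),\qquad v_Y\le2\rho(Y),\qquad u_X+v_Y\le c_{XY}. \tag{3}$$

Let each point of $X$ pay $u_X/q$ and each point of $Y$ pay $v_Y/q$. Points set aside pay nothing. The payments total $W$. By (3), dummy points pay at most zero, so the real points pay at least $W$.

Consider any feasible route. It serves at most $q$ delivery points. Together they pay either at most zero or at most $u_X$, where $X$ is the highest-priced delivery region that the route visits. The same holds for its back-haul points. The route therefore earns at most one of the amounts
$$0,\qquad u_X,\qquad v_Y,\qquad u_X+v_Y,$$
where each region named is one that it visits.

A route that visits a region $Z$ has length at least $2\rho(Z)$. A route that visits both $X$ and $Y$, in either order, has length at least $c_{XY}$. By (3), no route earns more than its length. Summing over the routes of an optimal solution completes the proof. □

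## 5. UPPER BOUND ON $V^{\rm CRPDB}$

For a real region $X$, let $\ell(X)$ be $\operatorname{diam}X$ plus the length of the path that the vehicle follows from its first to its last point in $X$. For a dummy region let $\ell(X)=0$.

**THEOREM 2:** $V^H\le W+4R+\sum_X\ell(X)$, where the sum is over the regions of both types.

PROOF: Consider the route of a pair $(X,Y)$. Apart from the paths inside the two regions, it has three legs. The outward leg has length $\rho(X)$, the crossing at most $\operatorname{diam}X+d(X,Y)$, and the return at most $\operatorname{diam}Y+\rho(Y)$. So the route has length at most $c_{XY}+\ell(X)+\ell(Y)$. This also holds when one region is a dummy, since $c_{XY}$ is then twice the value of $\rho$ on the other. Sum over the pairs, using $c_{XY}\le4R$ for the pair set aside. □

**LEMMA 1:** A region $X$ of $k$ points and diameter $\delta$ satisfies $\ell(X)\le k\delta$ and $\ell(X)\le4(1+\alpha)\sqrt k\,\delta$.

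PROOF: The path has $k-1$ edges, which gives the first bound. For $k\le16$ the first bound implies the second.

For $k>16$, enclose $X$ in a square of side $\delta$ and cut the square into $h=\lceil\sqrt k\rceil$ horizontal strips. Visit the points strip by strip, alternately rightward and leftward. The horizontal movement is at most $h\delta$. The vertical movement is at most $(k+h)\delta/h$, allowing $\delta/h$ for each step and for each strip boundary crossed. With a closing edge we get a tour of length at most $(2\sqrt k+3)\delta$. Hence $\ell(X)\le(1+\alpha)(2\sqrt k+4)\delta\le4(1+\alpha)\sqrt k\,\delta$. □

It remains to sum the diameters. For a partitioned set $S$ with mean radial distance $\bar r_S>0$, let $\lambda_S=(r_{\max}/\bar r_S)^{1/2}\ge1$. Let $\lambda$ be the largest of these at most two numbers, or 1 if there are none. Define

$$\kappa=\begin{cases}1&\text{under the equal-angle rule,}\\ \min\{\lambda,\;n^{1/6}\}&\text{under the equal-count rule.}\end{cases}$$

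**LEMMA 2:** The diameters of the regions of a set $S$ of $s$ points sum to at most $11\big(\kappa\sqrt{s/q}+1\big)R$.

PROOF: We may assume $\bar r_S>0$, since otherwise every diameter is zero. Put $x=\sqrt{s/q}$. Then $t=\lceil\sqrt{\pi/3}\;x/\lambda_S\rceil$, so $x/\lambda_S\le t\le1.03x+1$.

The at most $t$ leftover regions contribute at most $2tR$. Let $X$ be any other region, let $\theta(X)$ be the angle of its sector, and let $w(X)$ be the difference between its largest and smallest radial distances. Two points of $X$ can be joined by moving in to radius $\rho(X)$, along an arc, and out again. Hence $\operatorname{diam}X\le2w(X)+\theta(X)\rho(X)$. Within one sector the widths $w(X)$ sum to at most $R$. The total of all diameters is therefore at most

$$4tR+A,\qquad\text{where } A=\sum\theta(X)\rho(X)$$

and the sum is over the regions formed in Step 2. Each of these has $q$ points, so $\sum\rho(X)\le s\bar r_S/q\le x^2R/\lambda_S^2$. There are three cases.

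- *Equal angles.* Here $\theta(X)=2\pi/t\le2\pi\lambda_S/x$, so $A\le2\pi xR$.
- *Equal counts, $\lambda_S\le n^{1/6}$.* A sector holds at most $x^2/t+1\le\lambda_Sx+1$ of these regions, and the sector angles sum to $2\pi$. So $A\le2\pi(\lambda_Sx+1)R$.
- *Equal counts, $\lambda_S>n^{1/6}$.* Since $\theta(X)\le2\pi$ and $x\le\sqrt n$, we have $A\le2\pi x^2R/\lambda_S^2\le2\pi n^{1/6}xR$.

In each case $A\le2\pi(\kappa x+1)R$. The lemma follows because $4(1.03)+2\pi<11$. □

## 6. ANALYSIS OF THE $\alpha$CRPDB HEURISTIC

**THEOREM 3:** For every instance, every $q$, every $\alpha\ge0$, and either sector rule,

$$V^H-V^{\rm opt}\le130(1+\alpha)\,\kappa R\sqrt n .$$

If $\bar r>0$, then

$$e\le130(1+\alpha)\,\kappa\,\frac{Rq}{\sqrt n\;\bar r}. \tag{4}$$

PROOF: By Theorems 1 and 2, $V^H-V^{\rm opt}\le4R+\sum_X\ell(X)$. By Lemmas 1 and 2, a partitioned set of $s$ points contributes to this sum at most

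$$44(1+\alpha)\sqrt{\min\{q,s\}}\,\big(\kappa\sqrt{s/q}+1\big)R\le88(1+\alpha)\kappa R\sqrt s .$$

The two values of $\sqrt s$ sum to at most $\sqrt{2n}$, and $88\sqrt2+4<130$. Dividing by (1) gives (4). □

Parts (a) and (b) of the next theorem contain Theorem 6 of [1].

**THEOREM 4:** Let customer $i=1,2,\dots$ have radial distance $r_i$ and positive integer requirement $\mu_i$. Suppose that the pairs $(r_i,\mu_i)$ are i.i.d., that $\mu_i$ is independent of $r_i$, and that $\xi=E(r_i)$ and $\mu=E(\mu_i)$ are finite. The customers' types and polar angles are arbitrary. Fix $q$ and $\alpha$, and consider the first $N$ customers. Almost surely, as $N\to\infty$:

(a) $\liminf V^{\rm opt}/N\ge\mu\xi/q$.

(b) If $\xi>0$ and the $r_i$ are bounded by a constant $R$, then $e\to0$ under either sector rule, and in fact $e=O(N^{-1/3})$.

(c) Under the hypotheses of (b), $e=O(N^{-1/2})$ for the equal-angle rule. The same holds for the equal-count rule if the sequence of types is independent of the sequence of pairs, or if the triples $(r_i,\mu_i,\text{type}_i)$ are i.i.d.

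PROOF: By the strong law, $n/N\to\mu$ and $n\bar r/N\to\mu\xi$. Thus (1) gives (a), and under the hypotheses of (b), (4) gives $e=O(\kappa N^{-1/2})$. Since $\kappa\le n^{1/6}$, this proves (b).

For (c) it suffices that $\kappa$ stay bounded, which is immediate for equal angles. Under either of the other assumptions, condition on the types. The pairs belonging to one type are then i.i.d. If that type occurs finitely often, its set $S$ is eventually constant. Otherwise the strong law shows that either $S$ never has a point away from the warehouse or $\bar r_S$ tends to a positive limit. Hence $\lambda$ stays bounded. □

REMARK 2: The strip construction serves only to keep the constant in (4) independent of $q$. For Theorem 4 the trivial bound $\ell(X)\le q\operatorname{diam}X$ suffices. That theorem therefore holds whatever order is used within the regions.

The remaining examples are not part of the proof. They explain why Theorem 3 differs from Theorem 5 of [1], which asserts for the equal-count rule that

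$$e\le\sqrt{2\pi}\,(1.5+\alpha)\Big[1+1.5\sqrt{3/q}\Big]\frac{Rq}{\sqrt n\,\bar r}+\big[13.5\pi+19.5+9\alpha(\pi+1)\big]\frac{Rq}{n\bar r}. \tag{5}$$

The derivation of (5) applies a perimeter estimate for the procedure of [8] to equal-count sectors. In the examples $R=1$ and $\alpha=0$, and ties are broken unfavorably.

EXAMPLE 1 (the factor $\kappa$ is needed): Let $q=2$, $B=\emptyset$, and $n=4k^3$ with $k$ even. Place $k^2$ points at each of $(1,0)$ and $(-1,0)$, and the rest at $(0,-\varepsilon)$. For small $\varepsilon$ we have $t\le2k$, so $\lceil n/t\rceil\ge2k^2$. Counting counterclockwise from the positive horizontal axis, the first equal-count sector then contains all the distant points.

Step 2 of the partition may pair every point at $(1,0)$ with one at $(-1,0)$, and an arbitrarily small perturbation of the radii forces it to. Then $V^H\ge4k^2$, while $V^{\rm opt}\le2k^2+2n\varepsilon$. So $e\ge1-o(1)$ as $\varepsilon\to0$. However, $\sqrt n\,\bar r\ge\sqrt k$, so the right side of (5) is $O(k^{-1/2})$. Thus (5) fails with any constants. Here $\kappa$ has order $\sqrt k$, and (4) is tight up to a constant factor.

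EXAMPLE 2 (part (c) needs a condition on the types): Let $q=2$ and $\mu_i=1$, and let $r_i$ be 0 or 1 with equal probability. Make all customers of radius 0 deliveries, with polar angle $3\pi/2$. Make $m\sim N^{2/3}/2$ of the others deliveries too, placed alternately at $(1,0)$ and $(-1,0)$. Make the rest back hauls at $(0,1)$.

For $D$ we have $s\sim N/2$ and $t\sim\sqrt{\pi m/6}$, so eventually $s/t>m$. The distant deliveries can again fall in one sector and be paired across the warehouse. All other customers lie on the vertical axis, so any two of the resulting routes can exchange a delivery and save 4 in total. Hence $V^H-V^{\rm opt}\ge m-O(1)$. Since $V^{\rm opt}\le2N$, the rate $N^{-1/3}$ in (b) is attained.

EXAMPLE 3 (the constant in (5) fails for equal angles too): Let $q=3$, and let $D$ and $B$ each have $s=n/2$ points on the unit circle, where 9 divides $s$. Then $t\sim\sqrt{\pi s}/3$. Let $P$ and $Q$ be the ends of the outer arc of one sector. Place two thirds of each set at $P$ and one third at $Q$, all assigned to that sector.

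Round trips to single sites give $V^{\rm opt}=2s/3=n\bar r/q$. The heuristic may form regions $\{P,Q,P\}$ and traverse each in that order. Each of its $s/3$ routes then has length $2+4|PQ|$, where $|PQ|\sim2\pi/t$. So $V^H-V^{\rm opt}\sim4\sqrt{2\pi n}$, whereas (5) allows only $3.75\sqrt{2\pi n}+O(1)$. Some increase in the constant is therefore necessary, although we have not tried to minimize the value 130.
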